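\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage{amsthm}
\usepackage{bm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\W}{\mathsf W}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks
\begin{document}

\title{Power Allocation for Base Matrices of Polylogarithmic Size: A Stretched-Exponential Gap to Capacity under State Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study how closely a spatially coupled sparse regression code with a small base matrix can approach the capacity of the additive white Gaussian noise channel. We fix the signal-to-noise ratio and measure performance by the state evolution of approximate message passing at a finite section size. Existing guarantees for a gap $\eps$ to capacity require a base matrix of size polynomial in $1/\eps$. We show that $O(\log^3(1/\eps))$ rows and columns suffice if the blocks of the design matrix may have unequal sizes. Our construction, called graded power allocation, attains gap $\eps$ and mean-square error $\eps$ with a section size polynomial in $1/\eps$ and with $O(\eps^{-1}\log(1/\eps))$ iterations. Conversely, every base matrix with this performance needs $\Omega(\log(1/\eps)/\log\log(1/\eps))$ rows and columns, a polynomially large section size, and $\Omega(1/\eps)$ iterations. The gap is at least an inverse polynomial in the size of the base matrix if all sections have equal energy, if the row blocks or the column blocks have equal sizes, or if the section size is sent to infinity first.
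\end{abstract}

\section{Introduction}
Sparse regression codes (SPARCs) were introduced by Joseph and Barron \cite{JB12} for the additive white Gaussian noise (AWGN) channel. A codeword is a sum of columns of a Gaussian design matrix, one from each section of $M$ columns. Two devices bring efficient decoders to capacity. The first is power allocation across sections \cite{JB14,BC12,RGV17}. With an exponential allocation, the approximate message passing (AMP) decoder reaches a gap $\eps$ to capacity in $O(1/\eps)$ iterations, but the guarantee needs $\log M$ of order at least $\eps^{-2}$ \cite{RV19}. The second is spatial coupling \cite{BK17,BDM16,RHV21}, in which the variances of the design matrix follow a band-diagonal base matrix of coupling width $\omega$ and coupling length $\Lambda$. In both cases the decoder is analyzed through a deterministic recursion, the state evolution (SE).

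A spatially coupled SPARC (SC-SPARC) loses rate in two ways. The finite width costs $O(1/\omega)$, and terminating the chain costs a term of order $\omega/\Lambda$. Accordingly, the guarantee for uniform power allocation (UPA) in \cite[Proposition~4.1]{RHV21} uses $\omega$ of order $1/\eps$, with $\Lambda$ and the number of iterations of order $1/\eps^2$. Guo, Liang, and Han \cite{GLH23} asked what power allocation can do for a base matrix of a given finite size. Working with the SE at $M=\infty$, they proposed V-power allocation (VPA), which favors the outer columns, and proved that it never needs more power than UPA. This leaves open how fast the gap can decrease with the size of the base matrix.

Both losses are familiar from other coupled codes \cite{KRU11,Qiu26}. For smooth recursions, numerical and heuristic evidence indicates that the first is exponentially small in the width \cite{KRU11,HMU12}; see \cite{KRU15} for rigorous polynomial bounds. The second has been reduced by modified termination \cite{KMRU10,TKS13}, by shortening a tail-biting chain \cite{CASB15}, by non-uniform coupling \cite{SAJ17}, and by raising the energy on part of the codeword \cite{JLG18}. Blocks of unequal sizes appear in the seeded matrices of \cite{KMSSZ12}. To our knowledge, none of these works proves a total gap that decays faster than a power of the chain length.

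We show that power allocation, combined with unequal block sizes and a finite section size, achieves such a decay. Let $\eps^*(N)$ be the smallest gap that the SE allows, with a mean-square error no larger than that gap, when the base matrix has at most $N$ rows and columns in total. For every signal-to-noise ratio there are constants $\kappa,K>0$ such that, for large $N$,
\begin{align}\label{eq:intro}
\exp(-KN\log N)\le \eps^*(N)\le \exp(-\kappa N^{1/3}).
\end{align}
The upper bound is attained by a policy that we call graded power allocation (GPA). Its block sizes follow a bell curve, and its section energies decrease in the direction of decoding. Its section size is polynomial in $1/\eps$, which is necessary, and its number of iterations is optimal up to a factor $O(\log(1/\eps))$. Each ingredient is needed for \eqref{eq:intro}: with equal energies, equal row blocks, equal column blocks, or $M=\infty$, the gap is at least an inverse power of $N$. As in \cite{GLH23}, the theorems are statements about the SE. We do not prove bounds at finite blocklength.

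\emph{Notations:} Logarithms are natural, and $[n]\triangleq\{1,\dots,n\}$. The letters $K$ and $\kappa$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the signal-to-noise ratio. For weights $\lambda_c$ and an index set $\mathcal S$, we write $\lambda(\mathcal S)\triangleq\sum_{c\in\mathcal S}\lambda_c$.

\section{Spatially coupled sparse regression codes}\label{sec:code}
\subsection{Encoder}
We normalize the noise variance to $1$, so that the power $P>0$ is the signal-to-noise ratio and the capacity is $C\triangleq\frac12\log(1+P)$. The message $\bm\beta\in\mathbb R^{ML}$ has $L$ sections of size $M\ge2$. One entry of each section equals $1$ and the others equal $0$. The codeword is $\mathsf A\bm\beta\in\mathbb R^n$, and the rate is $R=L\log M/n$.

\begin{definition}\label{def:base}
A \emph{weighted base matrix} consists of a non-negative $L_R\times L_C$ matrix $\W$ and positive weights $\{\nu_r\}_{r\in[L_R]}$ and $\{\lambda_c\}_{c\in[L_C]}$, each family summing to $1$, such that
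\begin{align}\label{eq:power}
\sum_r\nu_rP_r\le P,\qquad P_r\triangleq\sum_c\lambda_c\W_{rc}.
\end{align}
Its \emph{size} is $N\triangleq L_R+L_C$. Its \emph{width} $\omega$ is the largest number of non-zero entries in a row.
\end{definition}

Row block $r$ of the design matrix $\mathsf A$ has $\nu_rn$ rows, and column block $c$ has $\lambda_cL$ sections. The entries of $\mathsf A$ are independent, with law $\mathcal N(0,\W_{rc}/L)$ in block $(r,c)$. Thus $P_r$ is the power of row block $r$. A section of column block $c$ has expected energy $nE_c/L$, where
\begin{align}
E_c\triangleq\sum_r\nu_r\W_{rc}.
\end{align}

Uniform weights give the base matrices of \cite{RHV21,GLH23}. Rational weights give such a matrix with repeated rows and columns, and real weights are limits of rational ones. The size $N$ counts the blocks before any repetition. We call $\W$ an \emph{$(\omega,\Lambda)$ band matrix} if $L_C=\Lambda\ge2\omega-1$, $L_R=\Lambda+\omega-1$, and $\W_{rc}>0$ exactly when $c\le r\le c+\omega-1$.

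\subsection{Decoder}
We use the AMP decoder of \cite[Section~3]{RHV21}. In each iteration it estimates a section from an effective observation in Gaussian noise. For $x\ge0$, let $\Psi(x)$ be the minimum mean-square error of one section at effective signal-to-noise ratio $a=2x\log M$. With $U_1,\dots,U_M$ i.i.d.\ $\mathcal N(0,1)$,
\begin{align}\label{eq:Psi}
\Psi(x)=1-\E\left[\frac{e^{a+\sqrt aU_1}}{e^{a+\sqrt aU_1}+\sum_{j=2}^Me^{\sqrt aU_j}}\right].
\end{align}
The SE starts from $\psi^0_c=1$ and, for $t\ge0$, sets
\begin{subequations}\label{eq:SE}
\begin{align}
\phi_r^t&=1+\sum_c\lambda_c\W_{rc}\psi_c^t,\\
x_c^t&=\frac1{2R}\sum_r\frac{\nu_r\W_{rc}}{\phi_r^t},\qquad \psi_c^{t+1}=\Psi(x_c^t).
\end{align}
\end{subequations}
This is \cite[(10)--(13)]{RHV21} with repeated rows and columns merged. The parameter $\psi_c^t$ predicts the mean-square error per section in column block $c$ after $t$ iterations. Concentration of AMP around the SE is studied in \cite{RHV21,HRV22}. Replacing $\Psi(x)$ by the indicator of $\{x\le1\}$ gives the \emph{asymptotic SE}, which is the limit $M\to\infty$ used in \cite{GLH23}.

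The next lemma collects what we need about $\Psi$. Bounds of the type in item 2) also appear in \cite[Lemma~4.1]{RHV21}.
\begin{lemma}\label{lem:Psi}
Let $M\ge2$, $x\ge0$, and $z\in[0,1]$.
\begin{enumerate}
\item $\Psi$ is continuous and non-increasing, and $\int_0^\infty\Psi=1$.
\item $\Psi(1+z)\le M^{-z^2/8}$, $\ 1-\Psi(1-z)\le M^{-z^2/8}$, and $\Psi(x)\le M^{1/2-x/4}$.
\item $\Psi(x)\ge M^{-x}/8$. If $z\le\frac12$, then $1-\Psi(1-z)\ge M^{-z^2}/8$.
\item There is a holomorphic function $\widetilde\Psi$ on $\{\ell\colon\operatorname{Re}\ell<1,\ |\operatorname{Im}\ell|<1/(20\log M)\}$ such that $|\widetilde\Psi|\le3$, and $|\widetilde\Psi(\ell)-\Psi(e^\ell)|\le1/M$ for real $\ell<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Appendix~\ref{app:Psi}.
\end{proof}
By item 1), there is a random variable $X\ge0$ with
\begin{align}\label{eq:X}
\Prob[X>x]=\Psi(x),\qquad\E[X]=1.
\end{align}
We think of $X$ as the threshold that $x_c^t$ must reach for a given section to be decoded.

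\section{Power allocation and performance metrics}\label{sec:metric}
A \emph{design} consists of a weighted base matrix, a section size $M$, a rate $R$, and a number of iterations $T$. Since $\Psi>0$ at every finite $M$, we allow a small residual error and tie it to the gap.

\begin{definition}\label{def:good}
A design is \emph{$\eps$-good} if
\begin{align}
R\ge C-\eps\quad\text{and}\quad\sum_c\lambda_c\psi_c^T\le\eps.
\end{align}
We denote by $\eps^*(N)$ the infimum of all $\eps$ for which an $\eps$-good design of size at most $N$ exists.
\end{definition}

The infimum is over all matrices $\W$, banded or not, and over all weights, section sizes, and numbers of iterations.

\section{Limits of power allocation}\label{sec:converse}
We first determine what an $\eps$-good design must look like.

\begin{theorem}\label{thm:converse}
Fix $P>0$. There are $\eps_0,\kappa,K>0$ such that every $\eps$-good design with $\eps\le\eps_0$ has the following properties.
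\begin{itemize}
\item[a)] $M\ge\eps^{-\kappa}$ and $T\ge\kappa/\eps$.
\item[b)] $1/\omega\le K\big(\eps+1/\sqrt{\log M}\big)$.
\item[c)] $\eps\ge\exp(-KN\log N)$.
\item[d)] $\min_r\nu_r\le\eps N^K$ and $\min_c\lambda_c\le\eps N^K$.
\item[e)] If $E_1=\dots=E_{L_C}$, then $\eps\ge N^{-K}$.
\end{itemize}
\end{theorem}
\begin{proof}
Appendix~\ref{app:converse}.
\end{proof}

By d), the gap is at least $N^{-K-1}$ when the row weights or the column weights are uniform. This covers uncoupled SPARCs with any power allocation, for which $L_R=1$. By e), unequal block sizes alone do not remove the polynomial barrier either. Item b) shows that the asymptotic SE has a barrier of its own.

\begin{proposition}\label{prop:asym}
Fix $P>0$. If the asymptotic SE of a weighted base matrix of width $\omega$ reaches $\psi_c^T=0$ for all $c$ at rate $R$, then $C-R\ge\kappa/\omega$.
\end{proposition}
\begin{proof}
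Appendix~\ref{app:asym}.
\end{proof}

At $M=\infty$, all sections of a column block are decoded at once. The interference that they remove from one another comes too late to be useful. At finite $M$, the thresholds \eqref{eq:X} are spread out, and the sections decoded first help the others. GPA uses this effect.

\section{Graded power allocation}\label{sec:GPA}
\subsection{GPA algorithm}
We first design a chain whose row and column positions $r,c$ are real numbers, and then sample it on a grid. Define
\begin{align}
p(u)\triangleq\frac{P}{4\cosh^2(u/2)},\qquad\Phi(u)\triangleq1+\frac P{1+e^u}.
\end{align}
Then $\Phi'=-p$, $\int p=P$, and $\int p/\Phi=2C$. Column $c$ puts power density $p(c-r)$ in row $r$. We also use the constants
\begin{align}
b\triangleq\frac1{2C}\int\frac{p(v)^2}{\Phi(v)^2}\,dv,\qquad b_1\triangleq\frac1{2C}\int\frac{v\,p(v)}{\Phi(v)}\,dv.
\end{align}
Both are positive, the second because $p$ is even and $1/\Phi$ is increasing.

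The parameters are a small $\theta>0$, a large even integer $B$, and a slack $\gamma>0$. Put
\begin{align}\label{eq:param}
M=\lceil e^{\theta B}\rceil,\quad V=\frac{4B}\theta,\quad\delta=\theta^2,\quad\eta=\frac1{B^2}.
\end{align}
Let $Z$ be $\log X$ clipped to $[-\delta,\delta]$. The rows have density $g(r)\triangleq e^{-r^2/(2V)}$.

The column density $m$ is designed together with a family of decoding fronts. When the front is at position $s$, a section with log-threshold $z$ is decoded if its column lies to the left of $s+h_s(z)$. We encode both unknowns in one function $y(s,z)$, $|z|\le\delta$, through
\begin{subequations}\label{eq:derived}
\begin{align}
f(s)&\triangleq\E[y(s,Z)],\qquad h_s(z)\triangleq\frac{y(s,z)-f(s)}b,\\
m(c)&\triangleq2C\,g(c)\exp\left(b_1c/V+f(c)\right),\\
\varphi(r,s)&\triangleq\E[\Phi(s+h_s(Z)-r)],\\
\ell(c,s)&\triangleq\log\left(\frac1{m(c)}\int_{\mathbb R}\frac{g(r)p(c-r)}{\varphi(r,s)}\,dr\right).
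\end{align}
\end{subequations}
Here $\varphi$ and $e^\ell$ are the continuum versions of $\phi_r^t$ and $x_c^t$. No power is wasted if every section is decoded exactly at its threshold, that is, if
\begin{align}\label{eq:match}
\ell(s+h_s(z),s)=z.
\end{align}
Algorithm~\ref{alg} solves \eqref{eq:match} approximately. In it, rows and columns are labeled by their positions on the grid $\eta\mathbb Z$.

\begin{algorithm}
\caption{GPA}\label{alg}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$P,\theta,B,\gamma$}
\Output{$\W,\{\nu_r\},\{\lambda_c\},R$}
$y_0\leftarrow0$\;
\For{$j=0,1,\dots,B-1$}{
Form $h_s$ and $\ell$ from $y_j$ by \eqref{eq:derived}\;
$y_{j+1}(s,z)\leftarrow y_j(s,z)+\ell(s+h_s(z),s)-z$ for $|s|<4B-j-1$, $|z|\le\delta$\;
}
Form $m$ from $y_B$ by \eqref{eq:derived}\;
For $c\in\eta\mathbb Z\cap[-B,B]$: $\lambda_c\leftarrow m(c)/S_C$, where $S_C$ is the sum of these $m(c)$\;
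For $r\in\eta\mathbb Z\cap[-\frac{3B}2,\frac{3B}2]$: $\nu_r\leftarrow g(r)/S_R$, where $S_R$ is the sum of these $g(r)$\;
$\W_{rc}\leftarrow e^{-\gamma}\eta\,p(c-r)/\lambda_c$ if $|c-r|\le B/2$, and $\W_{rc}\leftarrow0$ otherwise\;
$R\leftarrow e^{-3\gamma}S_C/(2S_R)$\;
\end{algorithm}

The output is an $(\omega,\Lambda)$ band matrix with
\begin{align}\label{eq:dims}
\omega=B^3+1,\qquad\Lambda=2B^3+1=2\omega-1.
\end{align}

\subsection{GPA performance}
Lemma~\ref{lem:front} states that the iteration solves \eqref{eq:match} with an exponentially small error, and that the resulting column density supports a rate exponentially close to $C$.

\begin{lemma}\label{lem:front}
Let $\theta$ be small enough in terms of $P$, and let $B$ be large enough in terms of $P$ and $\theta$. Then Algorithm~\ref{alg} is well defined. The functions formed from $y_B$ satisfy
\begin{align}\label{eq:resid}
|\ell(s+h_s(z),s)-z|\le2^{-B}
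\end{align}
for $|s|\le B+1$ and $|z|\le\delta$. Moreover, for some $\kappa=\kappa(P,\theta)>0$,
\begin{align}\label{eq:area}
\int_{-B}^Bm(c)\,dc\ge\left(2C-e^{-\kappa B}\right)\int_{\mathbb R}g(r)\,dr.
\end{align}
\end{lemma}
\begin{proof}
Appendix~\ref{app:front}.
\end{proof}

The proof of \eqref{eq:resid} iterates on shrinking complex domains, a device taken from Neishtadt's averaging theorem \cite{Nei84}. The proof of \eqref{eq:area} is an area argument in the spirit of \cite{GSV05,BN07}. We now state the main result.

\begin{theorem}\label{thm:GPA}
Fix $P>0$ and $\varrho>1$. There is $K=K(P,\varrho)$ such that, for every sufficiently small $\eps>0$, GPA with suitable parameters gives an $\eps$-good design. Its base matrix is an $(\omega,2\omega-1)$ band matrix, and
\begin{align}\label{eq:resources}
N\le K\log^3\frac1\eps,\quad M\le\eps^{-K},\quad T\le\frac K\eps\log\frac1\eps.
\end{align}
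Every row block has power $P_r\le P$, every column block has $\psi_c^T\le\eps$, and every weight is at least $\eps^K$. Numbered from left to right, the section energies satisfy
\begin{align}\label{eq:ramp}
\varrho E_\Lambda\ge E_1>E_2>\dots>E_\Lambda.
\end{align}
\end{theorem}
\begin{proof}[Proof sketch]
The full proof has three steps.

(i) Sums over the grid agree with the corresponding integrals up to $e^{-\kappa B}$. Appendix~\ref{app:quad}.

(ii) The SE stays below a front that advances by a constant multiple of $\gamma$ per iteration. Appendix~\ref{app:wave}.

(iii) With $\gamma$ of order $\eps$ and $B$ of order $\log(1/\eps)$, the rate, the power, and the energies are as stated. Appendix~\ref{app:finish}.
\end{proof}

Comparing a coupled SE with a moving continuum profile, as in step (ii), follows \cite{DJM13,KRU15}. The new point is that the front crosses a chain of varying thickness while remaining matched at every position. It starts among blocks of relative size $e^{-\Theta(B)}$, grows into the middle of the chain, and shrinks again. Power is wasted on termination only at the two thin ends.

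Theorem~\ref{thm:converse}c) and Theorem~\ref{thm:GPA} give the bounds announced in the introduction.
\begin{corollary}\label{cor}
For every $P>0$ and all sufficiently large $N$,
\begin{align*}
\exp(-KN\log N)\le\eps^*(N)\le\exp(-\kappa N^{1/3}).
\end{align*}
\end{corollary}

\subsection{Comparison with UPA and VPA}
The chain \eqref{eq:dims} is the shortest one allowed for its width. On the same band with equal blocks, \cite[Theorem~1]{GLH23} bounds the asymptotic UPA rate by $\frac{L_C}{2L_R}\log(1+PL_R/L_C)$. This is at most $\frac38\log(1+4P/3)<C$, so UPA keeps a constant gap. By Proposition~\ref{prop:asym}, VPA and every other policy certified by the asymptotic SE have a gap of at least $\kappa/\omega$. GPA has a gap of at most $\exp(-\kappa\omega^{1/3})$.

The V shape of \cite{GLH23} does survive. Place the GPA matrix and its mirror image on the diagonal of a larger matrix, halve all weights, and double all entries. Each half has the same SE as before, and by \eqref{eq:ramp} the energies fall from both ends toward the middle. Since $\varrho$ may be arbitrarily close to $1$, an arbitrarily shallow V is enough. By Theorem~\ref{thm:converse}e), a flat profile is not.

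\section{Conclusion}
Under state evolution, a weighted base matrix of polylogarithmic size is necessary and sufficient for a SC-SPARC to operate within $\eps$ of the AWGN capacity with error $\eps$. Graded power allocation achieves this with a polynomial section size and a nearly optimal number of iterations. Its constants are not optimized, and we make no claim about its performance at practical lengths. The exact power of $N$ in $-\log\eps^*(N)$, between $1/3$ and $1$, remains open.

\appendix
\subsection{Proof of Lemma~\ref{lem:Psi}}\label{app:Psi}
Put $Y_1=e^{a/2+\sqrt aU_1}$ and $Y_j=e^{-a/2+\sqrt aU_j}$ for $j\ge2$. Let $Y_-=\sum_{j\ge2}Y_j$ and $q=Y_1/(Y_1+Y_-)$. Then $\Psi(x)=1-\E q$, the variable $Y_-$ is independent of $Y_1$, and $\E Y_-\le M$.

\subsubsection{Item 1)}
Continuity follows from \eqref{eq:Psi}, and the minimum mean-square error is non-increasing in $a$. By the I-MMSE relation \cite{GSV05}, its integral over $a\in[0,\infty)$ is twice the entropy of a section, namely $2\log M$. Substituting $a=2x\log M$ gives $\int\Psi=1$.

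\subsubsection{Item 2)}
For $u\in[0,1]$ we have $1-q\le(Y_-/Y_1)^u$. Jensen's inequality gives
\begin{align}
\Psi(x)\le M^u\,\E Y_1^{-u}=M^{u(1-x)+u^2x}.
\end{align}
The choices $u=z/4$ and $u=1/2$ give the first and third bounds.

Let $\bar Y=(Y_1+Y_-)/M$. This is the likelihood ratio of the observation of a uniformly drawn section against pure noise. By symmetry its law does not depend on the position of the non-zero entry, so $\E\bar Y^{-1}=1$. Since $q\le q^{u/2}=(Y_1/M)^{u/2}\bar Y^{-u/2}$, the Cauchy--Schwarz inequality gives
\begin{align}
(\E q)^2\le M^{-u}\,\E Y_1^u=M^{u(x-1)+u^2x}.
\end{align}
Taking $x=1-z$ and $u=z/2$ gives the second bound.

\subsubsection{Item 3)}
We use $\Prob[U_1>v]\ge e^{-v^2}/4$ for $v\ge0$. First,
\begin{align*}
\Psi(x)\ge\tfrac12\Prob[Y_2\ge Y_1]=\tfrac12\Prob\big[U_1>\sqrt{x\log M}\big]\ge M^{-x}/8.
\end{align*}
Next, for $x=1-z\ge\frac12$, Jensen's inequality in $Y_-$ gives
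\begin{align*}
\E q&\ge\E\frac{Y_1}{Y_1+M}\ge\tfrac12\Prob[Y_1\ge M]\\
&\ge\tfrac12\Prob\big[U_1>z\sqrt{\log M}\big]\ge M^{-z^2}/8.
\end{align*}

\subsubsection{Item 4)}
The event $\mathcal E=\{\max_j|U_j|\le2\sqrt{\log M}\}$ has probability at least $1-1/M$. For $\ell$ in the stated domain, put $\sqrt a=\sqrt{2\log M}\,e^{\ell/2}$. On $\mathcal E$, each $Y_j$ has argument at most $(e+\sqrt{2e})/20<\pi/3$ in absolute value. Hence $|\sum_jY_j|\ge\frac12\sum_j|Y_j|$, so $q$ is holomorphic in $\ell$ and $|q|\le2$. The function $\widetilde\Psi(\ell)=1-\E[q\mathbf 1_{\mathcal E}]$ has the required properties.

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
We take $\eps_0$ small enough that $R\ge C/2$, and decrease it further as needed.

\subsubsection{Section size}
By \eqref{eq:power}, $\sum_c\lambda_cx_c^{T-1}\le P/(2R)\le P/C$. Hence columns of total weight at least $1/2$ have $x_c^{T-1}\le2P/C$. Lemma~\ref{lem:Psi}, item 3), gives
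\begin{align}\label{eq:Mlarge}
M^{-2P/C}\le16\eps.
\end{align}
This proves the first part of a). We may therefore assume that $M$ exceeds any given constant.

\subsubsection{An identity for the rate}
For $u\in(0,1]$, let $\xi(u)=\min\{x\ge0\colon\Psi(x)\le u\}$ and $J(u)=\int_0^u\xi$. If $u$ is uniform, then $\xi(u)$ has the law of $X$. Thus $J$ is concave and non-decreasing, with $J(0)=0$ and $J(1)=1$. For every $x_0\ge0$,
\begin{align}\label{eq:Jbound}
J(u)\le x_0u+\int_{x_0}^\infty\Psi.
\end{align}
Take $x_0=2+8P/C$. By Lemma~\ref{lem:Psi}, item 2), and \eqref{eq:Mlarge}, the integral is at most $K\eps$. Therefore
\begin{align}\label{eq:JT}
\sum_c\lambda_cJ(\psi_c^T)\le K\eps.
\end{align}

By induction, $\psi_c^t$ is non-increasing in $t$. Interpolate it linearly to $\psi_c(\tau)$, $\tau\in[0,T]$, and compute $\phi_r(\tau)$ and $x_c(\tau)$ from $\psi(\tau)$ as in \eqref{eq:SE}. Then $x_c(\tau)$ is non-decreasing. For $\tau\in[t,t+1]$,
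\begin{align*}
\psi_c(\tau)\ge\psi_c^{t+1}=\Psi(x_c^t)\ge\Psi(x_c(\tau)),
\end{align*}
so $x_c(\tau)\ge\xi(\psi_c(\tau))$. For $u\in[\psi_c^T,1]$, let $\hat x_c(u)$ be the value of $x_c$ at the first time when $\psi_c=u$. Then $\hat x_c(u)\ge\max\{\xi(u),x_c^0\}$. Define
\begin{align}
\Gamma_c(\tau)\triangleq\int_{\psi_c(\tau)}^1\big(\hat x_c(u)-\xi(u)\big)\,du\ge0,
\end{align}
and write $\Gamma_c=\Gamma_c(T)$. From \eqref{eq:SE},
\begin{align*}
\frac d{d\tau}\sum_r\nu_r\log\phi_r=2R\sum_c\lambda_cx_c\frac{d\psi_c}{d\tau}.
\end{align*}
Integrating, we obtain
\begin{align}\label{eq:identity}
&\sum_r\nu_r\log\frac{1+P_r}{\phi_r(\tau)}\nonumber\\
&\quad=2R\sum_c\lambda_c\big(1-J(\psi_c(\tau))+\Gamma_c(\tau)\big).
\end{align}
The left side is at most $\sum_r\nu_r\log(1+P_r)\le2C$. At $\tau=T$, the bounds \eqref{eq:JT} and $R\ge C-\eps$ therefore give
\begin{align}\label{eq:waste}
R\le C+K\eps,\qquad\sum_c\lambda_c\Gamma_c\le K\eps,
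\end{align}
as well as $\sum_r\nu_r\log q_r\ge-K\eps$, where $q_r=(1+P_r)/(1+P)$. Since $\log q\le q-1-(\sqrt q-1)^2$ and $\sum_r\nu_rq_r\le1$, we get $\sum_r\nu_r(\sqrt{q_r}-1)^2\le K\eps$. By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:rowpower}
\sum_r\nu_r|P_r-P|\le K\sqrt\eps.
\end{align}

\subsubsection{Number of iterations}
Since $x_c^t\ge\xi(u)$ for $u\ge\psi_c^{t+1}$,
\begin{align*}
\sum_r\nu_r\Big(1-\frac{\phi_r^{t+1}}{\phi_r^t}\Big)&=2R\sum_c\lambda_cx_c^t(\psi_c^t-\psi_c^{t+1})\\
&\ge2R\sum_c\lambda_c\big(J(\psi_c^t)-J(\psi_c^{t+1})\big).
\end{align*}
Sum over $t<T$. The right side becomes at least $2C-K\eps$ by \eqref{eq:JT}. We also have $\sum_{t,r}\nu_r\log(\phi_r^t/\phi_r^{t+1})\le2C$. By Jensen's inequality, the left side is at most $T(1-e^{-2C/T})\le2C-\kappa/T$. This completes a).

\subsubsection{Proof of b)}
Define
\begin{align*}
d_c\triangleq\frac1{2R}\sum_r\frac{\nu_r\lambda_c\W_{rc}^2}{(1+P_r)^2}\le x_c^0.
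\end{align*}
Keeping only column $c$ in $d\phi_r/d\tau$ shows that $dx_c/d\tau\ge d_c|d\psi_c/d\tau|$. A row has at most $\omega$ non-zero entries, so $\sum_c(\lambda_c\W_{rc})^2\ge P_r^2/\omega$. With \eqref{eq:waste} and \eqref{eq:rowpower}, this gives
\begin{align}\label{eq:dsum}
\sum_c\lambda_cd_c\ge\frac1{2R\omega}\sum_r\frac{\nu_rP_r^2}{(1+P_r)^2}\ge\frac\kappa\omega.
\end{align}

Let $z=4/\sqrt{\log M}\le1$. Lemma~\ref{lem:Psi}, item 2), gives $|\xi(u)-1|\le z$ on $[\frac14,\frac34]$. Suppose that $\psi_c^T\le\frac14$. For $u\in[\frac14,\frac12]$,
\begin{align*}
\hat x_c(u)\ge\hat x_c(\tfrac34)+d_c/4\ge\xi(u)-2z+d_c/4.
\end{align*}
Hence $d_c\le16\Gamma_c+8z$. The remaining columns have total weight at most $4\eps$. They satisfy $\Psi(x_c^0)>\frac14$, so $d_c\le x_c^0\le2$. Summing over $c$ and using \eqref{eq:waste} and \eqref{eq:dsum} proves b).

\subsubsection{Proof of c) and d)}
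In this part, put
\begin{align*}
z=\sqrt{\frac{32\log\log M}{\log M}}\le\frac14,\qquad D=(\log M)^{130}.
\end{align*}
Call column $c$ \emph{hot} if $x_c^0>1-z$, and let $H$ be the sum of $\lambda_cx_c^0$ over hot columns. A hot column has $\psi_c^T\le\Psi(1-2z)$. Restricting $\Gamma_c$ to $u\ge\Psi(1-2z)$ and using Lemma~\ref{lem:Psi}, item 3), we get
\begin{align*}
\Gamma_c\ge(x_c^0-1+2z)\frac{M^{-4z^2}}8\ge\frac{z\,x_c^0}{8(\log M)^{128}}.
\end{align*}
For large $M$, \eqref{eq:waste} now gives $H\le\eps D/\log M$. In particular, every hot column has $\lambda_c\le\eps D$.

\begin{lemma}\label{lem:stall}
Let $\mathcal S$ be a set of columns that contains all hot columns. Put $\sigma=\sum_{c\in\mathcal S}\lambda_cx_c^0$ and $\mathcal R=\{r\colon\nu_r<16R\sigma/z\}$. If $\lambda_c\ge4\nu(\mathcal R)/(Rz)$ for all $c\notin\mathcal S$, then $\lambda(\mathcal S)\ge1/2$.
\end{lemma}
\begin{proof}
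We show by induction on $t$ that $\psi_c^t\ge1-z/8$ for all $c\notin\mathcal S$. This holds at $t=0$; assume it at time $t$. For $r\notin\mathcal R$,
\begin{align*}
\sum_{c\in\mathcal S}\frac{\lambda_c\W_{rc}}{\phi_r^0}\le\frac{2R\sigma}{\nu_r}\le\frac z8,
\end{align*}
so $\phi_r^t\ge(1-z/4)\phi_r^0$. For $r\in\mathcal R$ and $c\notin\mathcal S$, we have $\W_{rc}/\phi_r^t\le1/(\lambda_c\psi_c^t)\le2/\lambda_c$. Thus, for $c\notin\mathcal S$,
\begin{align*}
x_c^t\le\frac{1-z}{1-z/4}+\frac{\nu(\mathcal R)}{R\lambda_c}\le1-\frac z2.
\end{align*}
It follows that $1-\psi_c^{t+1}\le M^{-z^2/32}=1/\log M\le z/8$, which completes the induction. Since the design is $\eps$-good, the columns outside $\mathcal S$ have total weight at most $2\eps\le1/2$.
\end{proof}

We apply Lemma~\ref{lem:stall} three times. For large $M$, both $32R/z$ and $4/(Rz)$ are at most $\log M$.

First, suppose that $\min_c\lambda_c>\eps D$. Then no column is hot, and $\mathcal S=\emptyset$ gives a contradiction.

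Second, suppose that $\min_r\nu_r>\eps D\ge H\log M$. Take $\mathcal S$ to be the set of hot columns, so that $\mathcal R=\emptyset$. The lemma gives $H\ge3/8$, and hence $\min_r\nu_r>1$, which is impossible.

Third, let $\eps D\le\mu\le1/(ND)$, and suppose that no row or column weight lies in $(\mu,ND\mu]$. The set $\mathcal S=\{c\colon\lambda_c\le\mu\}$ contains all hot columns, and $\sigma\le H+N\mu\le2N\mu$. Every $r\in\mathcal R$ has $\nu_r<ND\mu$, hence $\nu_r\le\mu$, so $\nu(\mathcal R)\le N\mu$. Every $c\notin\mathcal S$ has $\lambda_c>ND\mu$. The lemma gives $1/2\le\lambda(\mathcal S)\le N\mu\le1/D$, a contradiction. So every such interval contains a weight. If $\eps(ND)^{N+2}\le1$, the values $\mu=\eps(ND)^j$, $j\in[N+1]$, would give $N+1$ disjoint intervals for only $N$ weights.

We have shown that
\begin{align}\label{eq:cd}
\min_r\nu_r\le\eps D,\quad\min_c\lambda_c\le\eps D,\quad\eps>(ND)^{-N-2}.
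\end{align}
By b) and $\omega\le N$, either $\eps\ge\kappa/N$ or $\log M\le KN^2$. In the first case c) and d) hold trivially, since $N\ge2$. In the second case $D\le N^K$, and they follow from \eqref{eq:cd}.

\subsubsection{Proof of e)}
The common value of the $E_c$ is $P'=\sum_r\nu_rP_r$. Let
\begin{align*}
u_r(\tau)=\frac1{P_r}\sum_c\lambda_c\W_{rc}\psi_c(\tau),
\end{align*}
with $u_r\equiv1$ if $P_r=0$. Then $\phi_r=1+P_ru_r$. Concavity of $J$ and \eqref{eq:rowpower} give, at every time $\tau$,
\begin{align*}
\sum_c\lambda_cJ(\psi_c)&=\frac1{P'}\sum_{r,c}\nu_r\lambda_c\W_{rc}J(\psi_c)\\
&\le\sum_r\nu_r\frac{P_r}{P'}J(u_r)\le\sum_r\nu_rJ(u_r)+K\sqrt\eps.
\end{align*}
By \eqref{eq:identity}, $\sum_r\nu_r\log\phi_r\le2C\sum_c\lambda_cJ(\psi_c)+2\eps$. Using \eqref{eq:rowpower} once more, we obtain
\begin{align}\label{eq:barrier}
\sum_r\nu_r\big[\log(1+Pu_r)-2CJ(u_r)\big]\le K\sqrt\eps.
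\end{align}

Write $\bar u=\min\{u,1-u\}$. By strict concavity, there is $z\in(0,1)$, depending only on $P$, such that $\log(1+Pu)\ge2C(u+2z\bar u)$ on $[0,1]$. On the other hand,
\begin{align}\label{eq:Jflat}
J(u)\le u+z\bar u+KM^{-z^2/8}.
\end{align}
For $u\le\frac12$, this follows from \eqref{eq:Jbound} with $x_0=1+z$ and Lemma~\ref{lem:Psi}, item 2). For $u\ge\frac12$, it follows from $1-J(u)\ge(1-z)(1-u)-\Prob[X\le1-z]$. Combining \eqref{eq:Mlarge}, \eqref{eq:barrier}, and \eqref{eq:Jflat} gives $\sum_r\nu_r\bar u_r(\tau)\le K\eps^\kappa$ for every $\tau$.

At the final time, $\sum_r\nu_rP_ru_r(T)=P'\sum_c\lambda_c\psi_c^T\le P\eps$. Hence $\sum_r\nu_ru_r(T)\le K\sqrt\eps$. Choose a row with $\nu_r\ge1/N$. Since $u_r(0)=1$, either $u_r(T)\ge\frac12$ or $u_r(\tau)=\frac12$ for some $\tau$. In both cases $1/N\le K\eps^\kappa$, which proves e).

\subsection{Proof of Proposition~\ref{prop:asym}}\label{app:asym}
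Let $\bar\psi_c^t$ denote the asymptotic SE. By Lemma~\ref{lem:Psi}, $\Psi(x)\to0$ as $M\to\infty$ for every $x>1$. Induction on $t$ gives $\limsup_{M\to\infty}\psi_c^t\le\bar\psi_c^t$. If $C-R\ge\eps_0$, the claim holds with $\kappa\le\eps_0$. Otherwise, let $\max\{C-R,0\}<\eps\le\eps_0$. The design is $\eps$-good for all large $M$, and Theorem~\ref{thm:converse}b) gives $1/\omega\le K\eps$ in the limit. Taking the infimum over such $\eps$ completes the proof.

\subsection{Proof of Lemma~\ref{lem:front}}\label{app:front}
In terms written as $O(\theta)$ or $O(\theta^2)$, the constants depend only on $P$. They do not depend on $\theta$, $B$, or the law of $Z$. We take $B$ large enough that $V\ge\theta^{-2}$. On the strip $|\operatorname{Im}u|\le1$, we have $\operatorname{Re}\Phi\ge1$ and $|p(u)|\le Ke^{-|\operatorname{Re}u|}$, and $\Phi,\Phi',\Phi''$ are bounded.

\subsubsection{Linearization}
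Let $\alpha,w\in\mathbb C$, and let $h\colon[-\delta,\delta]\to\mathbb C$ be continuous, with
\begin{align}\label{eq:domain}
|\alpha|\le\theta,\qquad|w|\le2\theta,\qquad\|h\|_\infty\le\theta.
\end{align}
Define
\begin{align}\label{eq:I}
I(\alpha,w,h)\triangleq\int_{\mathbb R}\frac{e^{\alpha v-v^2/(2V)}p(v)}{\E[\Phi(v-w+h(Z))]}\,dv.
\end{align}
Then $I(0,0,0)=2C+O(\theta^2)$. Differentiating under the integral shows that, throughout \eqref{eq:domain},
\begin{align*}
\partial_\alpha I=2Cb_1+O(\theta),\qquad\partial_wI=-2Cb+O(\theta),
\end{align*}
and that the derivative in a direction $\tilde h$ is $2Cb\,\E[\tilde h(Z)]+O(\theta)\|\tilde h\|_\infty$. In particular $I=2C+O(\theta)$, and
\begin{align}\label{eq:expand}
\log\frac I{2C}=b_1\alpha-b\big(w-\E[h(Z)]\big)+Q(\alpha,w,h).
\end{align}
Here, for some $K_1=K_1(P)$, the remainder satisfies $|Q|\le K_1\theta^2$ and is $K_1\theta$-Lipschitz on the convex set \eqref{eq:domain} for the norm $|\alpha|+|w|+\|h\|_\infty$.

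The substitution $v=c-r$ in \eqref{eq:derived} gives
\begin{align}\label{eq:ellI}
\ell(c,s)=\log\frac{I(c/V,c-s,h_s)}{2C}-\frac{b_1c}V-f(c).
\end{align}
Since $\E[h_s(Z)]=0$, whenever \eqref{eq:domain} holds we have
\begin{align}\label{eq:ellQ}
\ell(c,s)=-b(c-s)+Q(c/V,c-s,h_s)-f(c).
\end{align}

\subsubsection{Contraction}
Let $\mathbb D_j=\{s\in\mathbb C\colon|s|<4B-j\}$ and $K_2=K_1+2$. Let $\mathcal Y_j$ be the set of continuous functions $y$ on $\mathbb D_j\times[-\delta,\delta]$ that are holomorphic in $s$, real for real $s$, and bounded by $K_2\theta^2$. For $y\in\mathcal Y_j$ and small $\theta$,
\begin{align}\label{eq:hsmall}
|f|\le K_2\theta^2,\qquad|h_s(z)|\le2K_2\theta^2/b\le\theta/2.
\end{align}
Write $h=h_s(z)$. By \eqref{eq:ellQ} and $y=bh+f(s)$, line 4 of Algorithm~\ref{alg} applies the map
\begin{align}\label{eq:map}
(\mathcal Ty)(s,z)={}&-z+Q\Big(\frac{s+h}V,h,h_s\Big)\nonumber\\
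&-\big[f(s+h)-f(s)\big].
\end{align}
We use \eqref{eq:map} for all $s\in\mathbb D_{j+1}$. The arguments of $Q$ satisfy \eqref{eq:domain}, because $|s+h|<4B=\theta V$. The segment from $s$ to $s+h$ has distance at least $1/2$ from the boundary of $\mathbb D_j$. On this segment, Cauchy's estimate gives $|f'|\le2K_2\theta^2$. Hence
\begin{align*}
|\mathcal Ty|\le\theta^2+K_1\theta^2+K_2\theta^3\le K_2\theta^2
\end{align*}
for small $\theta$, and $\mathcal T$ maps $\mathcal Y_j$ into $\mathcal Y_{j+1}$.

Let $y,\tilde y\in\mathcal Y_j$ differ by at most $d$ on $\mathbb D_j\times[-\delta,\delta]$. Then $\|h_s-\tilde h_s\|_\infty\le2d/b$, and $|(f-\tilde f)'|\le2d$ on the segment above. The $Q$ terms in \eqref{eq:map} differ by at most $6K_1\theta d/b$. The bracketed terms differ by at most
\begin{align*}
2d\,|h|+2K_2\theta^2|h-\tilde h|\le\theta d+4K_2\theta^2d/b.
\end{align*}
For small $\theta$, it follows that $|\mathcal Ty-\mathcal T\tilde y|\le d/2$ on $\mathbb D_{j+1}$. Since $|y_1-y_0|\le1$, induction gives $|\mathcal Ty_B-y_B|\le2^{-B}$ on $\mathbb D_{B+1}$. This difference equals $\ell(s+h_s(z),s)-z$, which proves \eqref{eq:resid}.

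From now on, all functions are formed from $y_B$. They satisfy \eqref{eq:hsmall} on the disc of radius $3B$. Cauchy's estimate gives, for $|s|\le2B$,
\begin{align}\label{eq:slow}
|f'(s)|\le\frac{K_2\theta^2}B=\frac{4K_2\theta}V,\qquad|\partial_sh_s(z)|\le\frac12.
\end{align}

\subsubsection{Proof of \eqref{eq:area}}
Here and in the remaining appendices, $\kappa$ and the constants in exponentially small error terms may also depend on $\theta$. Put
\begin{align}\label{eq:zeta}
\zeta\triangleq\max\{\Psi(e^\delta),1-\Psi(e^{-\delta})\}\le M^{-\delta^2/32}\le e^{-\kappa B},
\end{align}
where we used Lemma~\ref{lem:Psi}, item 2). By \eqref{eq:X}, $\E[e^Z]\le1+\zeta$.

For real $s$, let $c_s(z)=s+h_s(z)$. By \eqref{eq:slow}, $\partial_sc_s\ge1/2$, and
\begin{align*}
-\partial_s\log\varphi(r,s)=\frac{\E\big[p(c_s(Z)-r)\,\partial_sc_s(Z)\big]}{\varphi(r,s)}\ge0.
\end{align*}
Multiply by $g(r)$ and integrate over $r\in\mathbb R$ and $|s|\le B-1$. The definition of $\ell$ and \eqref{eq:resid} give
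\begin{align}\label{eq:areaid}
&\int_{\mathbb R}g(r)\log\frac{\varphi(r,1-B)}{\varphi(r,B-1)}\,dr\nonumber\\
&\quad=\E\int_{1-B}^{B-1}m(c_s(Z))\,e^{\ell(c_s(Z),s)}\,\partial_sc_s(Z)\,ds\nonumber\\
&\quad\le\exp(2^{-B})\,(1+\zeta)\int_{-B}^Bm(c)\,dc.
\end{align}
The logarithm on the left is non-negative for all $r$. For $|r|\le B/2$, it is at least $2C-Ke^{-B/2}$. The set $|r|>B/2$ carries at most a fraction $e^{-B^2/(8V)}=e^{-\theta B/32}$ of $\int g$. Substituting these bounds in \eqref{eq:areaid} proves \eqref{eq:area}.

\subsection{Proof of Theorem~\ref{thm:GPA}: step (i)}\label{app:quad}
\subsubsection{A quadrature lemma}
The next lemma rests on the fact that B-splines reproduce polynomials \cite{SF73}.

\begin{lemma}\label{lem:quad}
Let $k\ge2$ be an integer, let $\eta>0$ and $\zeta'\ge0$, let $F\colon\mathbb R\to\mathbb R$ be measurable, and let $\bar F\ge0$ be integrable. Suppose that for each real $u$ there is a holomorphic function $F_u$ on the disc $|w-u|<k\eta$ such that $|F_u|\le\bar F(u)$ on the disc and $|F-F_u|\le\zeta'\bar F(u)$ on the real interval $|w-u|\le k\eta/2$. Then
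\begin{align}
\Big|\eta\sum_{w\in\eta\mathbb Z}F(w)-\int F\Big|\le2\big(\zeta'+2^{1-k}\big)\int\bar F.
\end{align}
\end{lemma}
\begin{proof}
Let $\Theta$ be the density of a sum of $k$ independent uniform variables on $[-\eta/2,\eta/2]$. It is continuous and supported on $[-k\eta/2,k\eta/2]$. Its Fourier transform has zeros of order $k$ at the non-zero multiples of $2\pi/\eta$. By Poisson summation, the functional
\begin{align*}
\mathcal L_uF\triangleq\eta\sum_{w\in\eta\mathbb Z}\Theta(w-u)F(w)-\int\Theta(w-u)F(w)\,dw
\end{align*}
vanishes on polynomials of degree less than $k$. In particular, both of its terms are averages with total mass $1$. On the support of $\Theta(\cdot-u)$, Cauchy's estimates show that $F$ is within $(\zeta'+2^{1-k})\bar F(u)$ of the Taylor polynomial of $F_u$ of degree $k-1$. Hence $|\mathcal L_uF|\le2(\zeta'+2^{1-k})\bar F(u)$. Now integrate over $u$. Fubini's theorem applies because $|F|\le(1+\zeta')\bar F(u)$ on the same support.
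\end{proof}
We use the lemma with $k=B$, so that the discs have radius $1/B$. All estimates below are uniform in real $s$ with $|s|\le B+1$.

\subsubsection{The front profile}
By \eqref{eq:ellQ}, \eqref{eq:hsmall}, and \eqref{eq:slow}, the function $c\mapsto\ell(c,s)$ is holomorphic for $|c-s|<2\theta$, where
\begin{align}\label{eq:slope}
\ell=-b(c-s)+O(\theta^2),\qquad\partial_c\ell=-b+O(\theta).
\end{align}
For real $c$, define
\begin{align}
\chi_s(c)\triangleq\begin{cases}0,&c\le s-\theta,\\\Prob[Z>\ell(c,s)],&|c-s|<\theta,\\1,&c\ge s+\theta.\end{cases}
\end{align}
Since $\delta=\theta^2$, \eqref{eq:slope} shows that for small $\theta$ the middle formula is valid on all of $|c-s|<2\theta$. By the definition of $Z$ and \eqref{eq:zeta},
\begin{align}\label{eq:clip}
\big|\Prob[Z>v]-\Psi(e^v)\big|\le\zeta\quad\text{for all real }v.
\end{align}

For real $\alpha$ and $h$, the integral \eqref{eq:I} is defined for all real $w$ and decreases in $w$. Let $c\in[-B,B]$ and $c\le s-\theta$. Comparing $w=c-s$ with $w=-\theta$ in \eqref{eq:ellI} and using \eqref{eq:expand}, we get $\ell(c,s)\ge b\theta-O(\theta^2)\ge\delta$. Together with \eqref{eq:clip}, this shows that
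\begin{align}\label{eq:dominate}
\Psi\big(e^{\ell(c,s)}\big)\le\chi_s(c)+\zeta\quad\text{for all }c\in[-B,B].
\end{align}

Next, let $|c-s|<\theta$ and $c\le c_s(z)-2^{1-B}/b$. The slope in \eqref{eq:slope} is at most $-b/2$, so \eqref{eq:resid} gives $\ell(c,s)\ge z$. Hence $\chi_s(c)\le\Prob[c>c_s(Z)-2^{1-B}/b]$ for $|c-s|<\theta$. This also holds for $|c-s|\ge\theta$, by \eqref{eq:hsmall}. Integrating against $p(c-r)$, we obtain, for all real $r$,
\begin{align}\label{eq:chiint}
1+\int p(c-r)\chi_s(c)\,dc\le\varphi(r,s)+O(2^{-B}).
\end{align}

\subsubsection{Sums over columns}
Lemma~\ref{lem:quad} with $F_u=F=p$ gives
\begin{align}\label{eq:sump}
\eta\sum_{v\in\eta\mathbb Z}p(v)=P+O(2^{-B}).
\end{align}

Now let $F(c)=p(c-r)\chi_s(c)$, and take $1/B<\theta/2$. If $|u-s|>3\theta/2$, then $\chi_s$ is constant on the real interval around $u$, and we take $F_u=0$ or $F_u=p(\cdot-r)$. If $|u-s|\le3\theta/2$, we take
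\begin{align*}
F_u(c)=p(c-r)\,\widetilde\Psi(\ell(c,s)).
\end{align*}
On the disc around $u$, \eqref{eq:slope} gives $|\ell|<1$ and $|\operatorname{Im}\ell|\le2b/B$. Since $\log M\le2\theta B$, this is less than $1/(20\log M)$ when $80b\theta<1$. Thus $F_u$ is holomorphic by Lemma~\ref{lem:Psi}, item 4). By that item and \eqref{eq:clip}, Lemma~\ref{lem:quad} applies with $\bar F(u)=Ke^{-|u-r|}$ and $\zeta'=\zeta+1/M$. With \eqref{eq:chiint}, it gives
\begin{align}\label{eq:colsum}
1+\eta\sum_{c\in\eta\mathbb Z}p(c-r)\chi_s(c)\le\varphi(r,s)+O(e^{-\kappa B}).
\end{align}

\subsubsection{Sums over rows}
Fix a column $c\in\eta\mathbb Z\cap[-B,B]$, and let
\begin{align*}
F(r)=\frac{g(r)\,p(c-r)}{g(c)\,\varphi(r,s)}.
\end{align*}
This function is holomorphic on $|\operatorname{Im}r|<1/2$, since $\operatorname{Re}\varphi\ge1$ there. Because $|c|/V\le\theta\le1/2$, it is bounded there by $Ke^{-|c-\operatorname{Re}r|/2}$. Its integral equals $e^{\ell(c,s)}m(c)/g(c)$ and is at least a positive constant, since $\varphi\le1+P$. The grid points with $|r-c|>B/2$ contribute $O(e^{-B/4})$ to the Riemann sum. Lemma~\ref{lem:quad} therefore gives
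\begin{align}\label{eq:rowsum}
\frac\eta{m(c)}\sum_{\substack{r\in\eta\mathbb Z\\|r-c|\le B/2}}\frac{g(r)p(c-r)}{\varphi(r,s)}\ge\big(1-O(e^{-\kappa B})\big)e^{\ell(c,s)}.
\end{align}

\subsubsection{The normalizing sums}
Lemma~\ref{lem:quad} with $F_u=F=g$ gives $\eta S_R\le(1+O(2^{-B}))\int g$.

For $S_C$, let $F$ equal $m$ on $[-B,B]$ and $0$ elsewhere. For $|u|\le B-1$, take $F_u=m$, which is bounded by a constant on the disc. For $|u|>B-1$, take $F_u=0$. On the corresponding real interval, $|F|\le Kg(B-2)=O(e^{-\kappa B})$. We may take $\bar F$ to be a constant on $[-B-1,B+1]$ and $0$ elsewhere. Hence $\eta S_C=\int_{-B}^Bm+O(e^{-\kappa B})$. With \eqref{eq:area}, we conclude that
\begin{align}\label{eq:ratio}
S_C/S_R\ge2C-O(e^{-\kappa B}).
\end{align}

\subsection{Proof of Theorem~\ref{thm:GPA}: step (ii)}\label{app:wave}
Fix $\theta$ small enough for all the preceding arguments. Set $\gamma=\eps/(4C)$. Let $B$ be the smallest even integer above $K\log(1/\eps)$, where $K$ is so large that $\zeta$ and all the exponentially small errors in Appendix~\ref{app:quad} are $O(\eps^2)$. Put
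\begin{align}
T=\left\lceil\frac{(2B+2)P}\gamma\right\rceil,\qquad s_t=-B-1+\frac{(2B+2)t}T.
\end{align}
We prove by induction that, for all columns $c$ and $0\le t\le T$,
\begin{align}\label{eq:induction}
\psi_c^t\le\chi_{s_t}(c)+\zeta.
\end{align}

\textbf{Initial step}: Every column has $c\ge-B\ge s_0+\theta$, so $\chi_{s_0}(c)=1$.

\textbf{Induction step}: Assume \eqref{eq:induction} at time $t<T$. Since $\lambda_c\W_{rc}\le\eta\,p(c-r)$, the bounds \eqref{eq:sump} and \eqref{eq:colsum} give
\begin{align*}
\phi_r^t\le\varphi(r,s_t)+O(\eps^2)\le\big(1+O(\eps^2)\big)\varphi(r,s_t).
\end{align*}
Substitute the output of Algorithm~\ref{alg} in \eqref{eq:SE} and apply \eqref{eq:rowsum}. For small $\eps$, we obtain
\begin{align*}
x_c^t&=\frac{e^{2\gamma}\eta}{m(c)}\sum_{|r-c|\le B/2}\frac{g(r)p(c-r)}{\phi_r^t}\\
&\ge e^{2\gamma}\big(1-O(\eps^2)\big)e^{\ell(c,s_t)}\ge e^{\gamma+\ell(c,s_t)}.
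\end{align*}
Since $p\le P/4$ and $\varphi\ge1$, \eqref{eq:slow} gives $|\partial_s\log\varphi(r,s)|\le P$. Hence $\ell(c,s)$ is $P$-Lipschitz in $s$. As $s_{t+1}-s_t\le\gamma/P$, we get $x_c^t\ge e^{\ell(c,s_{t+1})}$. Monotonicity of $\Psi$ and \eqref{eq:dominate} give \eqref{eq:induction} at time $t+1$.

At $t=T$, every column has $c\le B\le s_T-\theta$. Therefore $\psi_c^T\le\zeta\le\eps$ for all $c$.

\subsection{Proof of Theorem~\ref{thm:GPA}: step (iii)}\label{app:finish}
For small $\eps$, \eqref{eq:sump} and \eqref{eq:ratio} give
\begin{align*}
P_r&\le e^{-\gamma}\big(P+O(\eps^2)\big)\le P,\\
R&\ge e^{-3\gamma}\big(C-O(\eps^2)\big)\ge e^{-4\gamma}C\ge C-\eps.
\end{align*}
Together with step (ii), this shows that the design is $\eps$-good. The bounds \eqref{eq:resources} follow from \eqref{eq:param}, \eqref{eq:dims}, and the choices of $B$ and $T$. On $[-B,B]$, the ratio $m/g$ lies between two positive constants. Every weight is therefore at least $\kappa\,g(3B/2)/N\ge\eps^K$.

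It remains to prove \eqref{eq:ramp}. Up to a factor that does not depend on $c$, the energy $E_c$ equals
\begin{align*}
e^{-b_1c/V-f(c)}\;\eta\!\!\sum_{v\in\eta\mathbb Z,\ |v|\le B/2}\!\!e^{cv/V-v^2/(2V)}p(v).
\end{align*}
Regard this as a function of real $c\in[-B,B]$. The logarithmic derivative of the sum is $1/V$ times the mean of $v$ under weights proportional to its terms. This mean is $O(\theta)$, because $p$ is even and decays exponentially, and $|c|/V\le\theta$. With \eqref{eq:slow},
\begin{align}
\frac d{dc}\log E_c=-\frac{b_1+O(\theta)}V.
\end{align}
For small $\theta$, the energies are thus strictly decreasing, and the ratio of the first to the last is at most $e^{4b_1B/V}=e^{b_1\theta}$. Choosing $\theta\le(\log\varrho)/b_1$ at the outset completes the proof.

\begin{thebibliography}{00}
\bibitem{JB12} A. Joseph and A. R. Barron, ``Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity,'' \textit{IEEE Trans. Inf. Theory}, vol. 58, no. 5, pp. 2541--2557, 2012.
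\bibitem{JB14} A. Joseph and A. R. Barron, ``Fast sparse superposition codes have near exponential error probability for $R<C$,'' \textit{IEEE Trans. Inf. Theory}, vol. 60, no. 2, pp. 919--942, 2014.
\bibitem{BC12} A. R. Barron and S. Cho, ``High-rate sparse superposition codes with iteratively optimal estimates,'' in \textit{IEEE Int. Symp. Inf. Theory}, 2012.
\bibitem{RGV17} C. Rush, A. Greig, and R. Venkataramanan, ``Capacity-achieving sparse superposition codes via approximate message passing decoding,'' \textit{IEEE Trans. Inf. Theory}, vol. 63, no. 3, pp. 1476--1500, 2017.
\bibitem{RV19} C. Rush and R. Venkataramanan, ``The error probability of sparse superposition codes with approximate message passing decoding,'' \textit{IEEE Trans. Inf. Theory}, vol. 65, no. 5, 2019.
\bibitem{BK17} J. Barbier and F. Krzakala, ``Approximate message-passing decoder and capacity achieving sparse superposition codes,'' \textit{IEEE Trans. Inf. Theory}, vol. 63, no. 8, pp. 4894--4927, 2017.
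\bibitem{BDM16} J. Barbier, M. Dia, and N. Macris, ``Proof of threshold saturation for spatially coupled sparse superposition codes,'' in \textit{IEEE Int. Symp. Inf. Theory}, 2016, pp. 1173--1177.
\bibitem{RHV21} C. Rush, K. Hsieh, and R. Venkataramanan, ``Capacity-achieving spatially coupled sparse superposition codes with AMP decoding,'' \textit{IEEE Trans. Inf. Theory}, vol. 67, no. 7, pp. 4446--4484, 2021. Numbering follows arXiv:2002.07844.
\bibitem{GLH23} N. Guo, S. Liang, and W. Han, ``Power allocation for the base matrix of spatially coupled sparse regression codes,'' arXiv:2305.07865, 2023.
\bibitem{KRU11} S. Kudekar, T. J. Richardson, and R. L. Urbanke, ``Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC,'' \textit{IEEE Trans. Inf. Theory}, vol. 57, no. 2, pp. 803--834, 2011.
\bibitem{Qiu26} M. Qiu, X. Wu, P. Kang, L. Yang, and J. Yuan, ``Recent advances in spatially coupled codes: overview and outlook,'' arXiv:2605.11542, 2026.
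\bibitem{HMU12} S. H. Hassani, N. Macris, and R. Urbanke, ``Chains of mean-field models,'' \textit{J. Stat. Mech.}, P02011, 2012.
\bibitem{KRU15} S. Kudekar, T. J. Richardson, and R. L. Urbanke, ``Wave-like solutions of general one-dimensional spatially coupled systems,'' arXiv:1208.5273, 2012.
\bibitem{KMRU10} S. Kudekar, C. M\'easson, T. Richardson, and R. Urbanke, ``Threshold saturation on BMS channels via spatial coupling,'' arXiv:1004.3742, 2010.
\bibitem{TKS13} K. Tazoe, K. Kasai, and K. Sakaniwa, ``Efficient termination of spatially-coupled codes,'' arXiv:1302.1512, 2013.
\bibitem{CASB15} S. Cammerer, V. Aref, L. Schmalen, and S. ten Brink, ``Triggering wave-like convergence of tail-biting spatially coupled LDPC codes,'' arXiv:1507.01970, 2015.
\bibitem{SAJ17} L. Schmalen, V. Aref, and F. Jardel, ``Non-uniformly coupled LDPC codes: better thresholds, smaller rate-loss, and less complexity,'' arXiv:1701.07629, 2017.
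\bibitem{JLG18} T. Jerkovits, G. Liva, and A. Graell i Amat, ``Improving the decoding threshold of tailbiting spatially coupled LDPC codes by energy shaping,'' arXiv:1802.05440, 2018.
\bibitem{KMSSZ12} F. Krzakala, M. M\'ezard, F. Sausset, Y. F. Sun, and L. Zdeborov\'a, ``Statistical-physics-based reconstruction in compressed sensing,'' \textit{Phys. Rev. X}, vol. 2, 021005, 2012.
\bibitem{HRV22} K. Hsieh, C. Rush, and R. Venkataramanan, ``Near-optimal coding for many-user multiple access channels,'' arXiv:2102.04730, 2021.
\bibitem{Nei84} A. I. Neishtadt, ``The separation of motions in systems with rapidly rotating phase,'' \textit{J. Appl. Math. Mech.}, vol. 48, no. 2, pp. 133--139, 1984.
\bibitem{GSV05} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \textit{IEEE Trans. Inf. Theory}, vol. 51, no. 4, pp. 1261--1282, 2005.
\bibitem{BN07} K. Bhattad and K. R. Narayanan, ``An MSE-based transfer chart for analyzing iterative decoding schemes using a Gaussian approximation,'' \textit{IEEE Trans. Inf. Theory}, vol. 53, no. 1, pp. 22--38, 2007.
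\bibitem{DJM13} D. L. Donoho, A. Javanmard, and A. Montanari, ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' \textit{IEEE Trans. Inf. Theory}, vol. 59, no. 11, pp. 7434--7464, 2013.
\bibitem{SF73} G. Strang and G. Fix, ``A Fourier analysis of the finite element variational method,'' in \textit{Constructive Aspects of Functional Analysis}, Rome: Edizioni Cremonese, 1973.
\end{thebibliography}
\end{document}
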